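\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\Alt}{\mathfrak A}
\newcommand{\Lap}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf C-MinHash:\\ Two Permutations Act as $K$ at the Optimal Rate,\\ and One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
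\maketitle

\begin{abstract}
\noindent Minwise hashing (MinHash) draws $K$ independent permutations of $D$ coordinates. C-MinHash \citep{LL21a} builds all $K$ from two: an initial permutation $\sigma$, and a permutation $\pi$ that is shifted circulantly. A later variant takes $\sigma=\pi$ \citep{LL21b}. The guarantees in those papers concern the mean and variance of one estimator, on one pair of data vectors. We ask when such reuse is safe for an arbitrary bounded statistic of each permutation.

\vspace{0.1in}

\noindent We answer this for every fixed pattern of reuse. Let $\theta_1,\dots,\theta_K$ be any permutations, no two of which agree at more than $t$ points. For each fixed $K$, bounded statistics of $\pi\theta_1\sigma,\dots,\pi\theta_K\sigma$ are independent, apart from one shared parity bit, up to an error of $((t+1)/D)^{1-o(1)}$. The exponent $1$ is optimal and does not deteriorate with $K$. For two-permutation C-MinHash the error is $D^{-1+o(1)}$, whatever the size of the dataset. In contrast, every scheme that uses a single permutation has worst-case error at least $1/8$. As a by-product, we obtain the optimal mixing exponent for progressions of every length in the alternating groups.
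\end{abstract}

\section{Background}

The Jaccard similarity of two non-zero vectors $\bm v,\bm w\in\{0,1\}^D$ is
\begin{align*}
J(\bm v,\bm w)=\frac{|\{i: v_i=w_i=1\}|}{|\{i: v_i=1\text{ or }w_i=1\}|}.
\end{align*}
MinHash \citep{Bro97,BCFM98} estimates $J$ by ranking the coordinates at random $K$ times and recording, each time, the smallest rank of a non-zero entry. Storing $K$ independent rankings is expensive. \citet{LL21a} showed that two permutations, reused through circulant shifts, give an unbiased estimator whose variance is below that of MinHash. \citet{LL21b} then asked whether the second permutation is needed. They computed the mean of the one-permutation estimator, and found in experiments that its mean square error is practically unchanged. \citet{KHW26} study extensions of the C-MinHash estimator.

\vspace{0.1in}

Hash values are used for more than one estimate on one pair. They define buckets, samples and features for a whole dataset, and the analyses of these uses assume that the $K$ permutations are independent. So the general question is the following. Compute an arbitrary bounded statistic $F_k$ from the $k$-th permutation. Do $F_1,\dots,F_K$ behave as they would under independent permutations?

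\vspace{0.1in}

The obstacle is that two consecutive C-MinHash permutations determine all the others. They form a progression $x,xg,xg^2,\dots$ in the symmetric group. In an abelian group the answer would be no, since every character satisfies $\chi(x)\chi(xg)^{-2}\chi(xg^2)=1$. \citet{Gow08} asked whether progressions behave better in highly non-abelian groups. For length three and uniform $g$, this was proved by \citet{Tao13}, \citet{Pel18} and \citet{BHR22} for increasingly general groups. For the alternating group, the last paper gives the error $O(D^{-1/8})$. \citet{Tao13} also treats length four in $\mathrm{SL}_2$, with diagonalizable $g$ and without a polynomial rate. In product spaces, \citet{Mos10} and \citet{BKLM24} control correlations of any order, the latter with bounds that are iterated exponentials.

\vspace{0.1in}

In this paper we determine the exponent of the error for every fixed $K$ and every deterministic pattern of reuse, circulant or not (Theorem~\ref{thm:main}). Apart from parity, the only significant source of dependence is the obvious one: two hashes reading the same entry of $\pi$ for the same coordinate. We also show that no one-permutation scheme has such a guarantee (Theorem~\ref{thm:one}).

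\section{Review of MinHash and C-MinHash}

Let $\Sym_D$ be the group of permutations of $[D]=\{1,\dots,D\}$, with $(xy)(i)=x(y(i))$, and let $\Alt_D$ be the subgroup of even permutations. Given $\rho_1,\dots,\rho_K\in\Sym_D$, the hash values and the Jaccard estimator are
\begin{align*}
h_k(\bm v)=\min_{i:\,v_i=1}\rho_k(i),\qquad \hat J=\frac1K\sum_{k=1}^K\mathbbm 1\{h_k(\bm v)=h_k(\bm w)\}.
\end{align*}
MinHash takes the $\rho_k$ independent and uniform, so $\hat J$ has mean $J$ and variance $J(1-J)/K$. Algorithm~\ref{alg:reuse} takes $\rho_k=\pi\theta_k\sigma$ instead.

\begin{algorithm}[h]
\textbf{Input:} $\bm v\in\{0,1\}^D$; random $\sigma,\pi\in\Sym_D$; fixed $\theta_1,\dots,\theta_K\in\Sym_D$

\textbf{Output:} $h_1(\bm v),\dots,h_K(\bm v)$

\vspace{0.05in}

Move entry $i$ of $\bm v$ to position $\sigma(i)$, for all $i$, and call the result $\bm v'$

For $k=1$ to $K$

\hspace{0.2in}$h_k(\bm v)\leftarrow\min_{j:\,v'_j=1}\pi(\theta_k(j))$

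End For
\caption{Hashing with a reuse pattern $\theta$}
\label{alg:reuse}
\end{algorithm}

C-MinHash-$(\sigma,\pi)$ is the case $\theta_k(j)=j-k \pmod D$, $K\le D$, with $\sigma$ and $\pi$ independent and uniform. Here $\rho_{k+1}=\rho_k g$ with $g=\sigma^{-1}\theta_1\sigma$, which is the progression mentioned above. C-MinHash-$(\pi,\pi)$ uses the same shifts with $\sigma=\pi$.

\begin{theorem}[\citealp{LL21a}]
For $2\le K\le D$ and $0<J<1$, the estimator of C-MinHash-$(\sigma,\pi)$ is unbiased and has variance strictly less than $J(1-J)/K$.
\end{theorem}

This result involves one statistic, the collision indicator, and two hashes at a time. We now remove both restrictions.

\section{Reuse Patterns: Two Permutations Act as $K$ Independent Ones}

\begin{definition}
A \textbf{reuse pattern} is a tuple $\theta_1,\dots,\theta_K\in\Sym_D$. Its \textbf{overlap} is
\[
t=\max_{k\ne l}|\{i:\theta_k(i)=\theta_l(i)\}|.
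\]
A \textbf{statistic} is any function $F:\Sym_D\to[-1,1]$. We write $\E F$ for its mean, and $\bar F(x)$ for its mean over the permutations with the same parity as $x$. We call $F$ \textbf{parity-neutral} if $\bar F$ is constant.
\end{definition}

Distinct circulant shifts have overlap $0$, and so do distinct XOR masks. Parity must be set aside because $\sgn(\pi\theta_k\sigma)=\sgn(\theta_k)\sgn(\pi\sigma)$, so all $K$ parities are functions of one random bit.

\begin{theorem}\label{thm:main}
For every $K\ge2$ there is a constant $C_K$ such that the following holds. Let $D\ge3$, let $\theta_1,\dots,\theta_K\in\Sym_D$ have overlap $t$, and put $\eps=\min\{1,(t+1)/D\}$. If $\pi,\sigma$ are independent and uniform, then for all statistics $F_1,\dots,F_K$,
\begin{align}\label{eq:main}
\left|\E\prod_{k=1}^KF_k(\pi\theta_k\sigma)-\E\prod_{k=1}^K\bar F_k(\pi\theta_k\sigma)\right|\le C_K\,\eps\, e^{C_K\sqrt{\log(1/\eps)}}.
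\end{align}
For parity-neutral statistics, the second expectation equals $\prod_k\E F_k$. Conversely, for every pattern with $t\neq1$, some parity-neutral statistics make the left side at least $\eps/3$.
\end{theorem}

Thus, as $D\to\infty$, a sequence of patterns makes all parity-neutral statistics asymptotically independent if and only if $t=o(D)$. The pattern needs no randomness and no algebraic structure. The lower bound is attained by two statistics that each read a single rank. So, up to a factor $\eps^{-o(1)}$, $K$ arbitrary statistics detect no more dependence than these two.

\vspace{0.1in}

For a dataset, call the list of the values $h_k(\bm v)$, over all its vectors $\bm v$, the $k$-th \textbf{hash column}.

\begin{corollary}\label{cor:data}
Fix $K$. Take any dataset, of any size, whose vectors have at least two non-zeros each. Let $Y_k$ be any $b$-bit function of the $k$-th hash column. The laws of $(Y_1,\dots,Y_K)$ under C-MinHash-$(\sigma,\pi)$ and under MinHash are within total variation distance $2^{bK}D^{-1+o(1)}$, uniformly over datasets and functions.
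\end{corollary}

Indeed, exchanging the ranks $D-1$ and $D$ flips the parity and changes no hash value. Every function of a hash column is therefore parity-neutral, and we can sum (\ref{eq:main}) over the $2^{bK}$ outcomes.

\vspace{0.1in}

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main} and has two parts. The first shows that only statistics that are stable under partial reshuffling can contribute. Its induction follows an idea of \citet{BKLM24}: remove one function by Cauchy--Schwarz, apply the induction hypothesis on the untouched coordinates, and deduce product structure. We also replace functions by their duals, as in \citet{PP19} and \citet{Man21}. The new step is that product structure across just two random blocks is enough. The blocks of all the statistics can be aligned so that the three-function inequality of \citet{Gow08} and \citet{BNP08} applies. All losses are then polynomial, with an exponentially small additive error.

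The second part gives the sharp exponent for smooth statistics. As in Stein's method \citep{Ste86}, we write one statistic as the Laplacian of another function. We then follow a single transposition along a short path in the graph of the pattern. Each step forces one more discrete derivative, and at most four steps are needed.

\section{Further Results}

\subsection{One Permutation Is Not Enough}

\begin{theorem}\label{thm:one}
Let $D\ge8$, and let $\rho_1,\rho_2\in\Sym_D$ be any functions of a single uniform $\pi\in\Sym_D$. Consider the dataset of all vectors with exactly two non-zeros. There are statistics $F_1,F_2$, each depending only on the hash column, such that
\[
\big|\E[F_1(\rho_1)F_2(\rho_2)]-\E F_1\,\E F_2\big|\ge 1/8 .
\]
\end{theorem}

The proof, a standard random-sign argument, is in Appendix~\ref{app:one}. For C-MinHash-$(\pi,\pi)$ there is also an explicit witness. Since $\theta_k\rho_k=(\theta_k\pi)^2$, we have $\rho_k(i)=i+k$ exactly when $i$ lies on a cycle of length one or two of the uniform permutation $\theta_k\pi$. The probability that there is no such $i$ tends to $e^{-3/2}$, while for a uniform $\rho_k$ it tends to $e^{-1}$.

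Theorem~\ref{thm:one} is a worst-case statement, and it does not conflict with the experiments of \citet{LL21b} on Jaccard estimation. It also does not say that all the entropy of a second permutation is needed. A walk on an expander with vertex set $\Sym_D$ passes the same tests with $O(K\log D)$ extra random bits \citep{INW94}. Theorem~\ref{thm:main} shows that plain table lookups already pass them.

\subsection{The Optimal Mixing Exponent for Progressions}

\begin{corollary}\label{cor:ap}
Fix $K\ge3$. Let $x,g$ be independent and uniform in $\Alt_D$. For $f_1,\dots,f_K:\Alt_D\to[-1,1]$, put
\[
\Delta(g)=\E_x\prod_{k=1}^Kf_k(xg^{k-1})-\prod_{k=1}^K\E_xf_k(x).
\]
Then $|\E_g\Delta(g)|\le D^{-1+o(1)}$ and $\E_g\Delta(g)^2\le D^{-1+o(1)}$, uniformly in the $f_k$. Both exponents are optimal.
\end{corollary}

The second bound controls the stronger form of mixing studied by \citet{Tao13}. Even for $K=3$, the first improves the exponent $1/8$ that \citet{BHR22} give for $\Alt_D$. The proof is in Appendix~\ref{app:ap}.

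\section{Conclusion}

For each fixed $K$, two permutations reused in any pattern of small overlap can replace $K$ independent ones, for any parity-neutral statistics computed separately from each permutation. The error is essentially the relative overlap of the pattern. No scheme with one permutation has this property.

\vspace{0.1in}

\noindent The result has limits. Our constant $C_K$ grows very quickly, so (\ref{eq:main}) is an asymptotic statement and gives no numerical guarantee at, say, $K=1024$. We do not know whether the factor $e^{C_K\sqrt{\log(1/\eps)}}$ can be removed. We also leave open whether C-MinHash-$(\pi,\pi)$ satisfies a version of Corollary~\ref{cor:data} when all data vectors have many non-zeros.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

All functions are real, and $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure. The constants $C,c>0$ and those in $O(\cdot)$ depend only on $K$. For the upper bound we may assume that $\eps$ is below any given constant depending on $K$, since otherwise it suffices to enlarge $C_K$. Then $t\le\eps D$, and $D\ge1/\eps$ is large. Put
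\[
\Lambda(f_1,\dots,f_K)=\E\prod_{k=1}^Kf_k(\pi\theta_k\sigma),\qquad \kappa=\eps\log(1/\eps).
\]

\subsection{Tools from Representation Theory}

We use Schur orthogonality, the branching rule, the hook length formula and Frobenius's formula for transpositions; see \citet{Dia88} and \citet{Sag01}.

For $U\subseteq[D]$, let $\Sym(U)$ and $\Alt(U)$ be the groups of all permutations and of even permutations supported on $U$. Let $u\mapsto R_u$ be an orthogonal representation of $\Sym(U)$, and let $n=|U|$. Unless stated otherwise, $R$ is right translation, $R_uf(x)=f(xu)$. For a partition $\lambda$ of $n$, we write $d_\lambda$ for its dimension, $\chi_\lambda$ for its character, $\lambda'$ for its conjugate, and $\deg\lambda=n-\lambda_1$. The $\lambda$-isotypic component of a vector $v$ is $v_\lambda$. Define
\[
P_S=\E_{u\in\Alt(S)}R_u,\qquad \Lap=\frac1n\sum_{\tau}(I-R_\tau),
\]
where $\tau$ runs over all transpositions. The operator $P_S$ is an orthogonal projection, and $\|P_Sv\|$ can only increase when $S$ shrinks.

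On the $\lambda$-component, $\Lap$ is the scalar $\ell_\lambda=\frac1n\big(\binom n2-\sum_{(i,j)\in\lambda}(j-i)\big)$. Among nontrivial $\lambda$, the sum over boxes is largest for $(n-1,1)$. For a given first row, it is smallest for the hook shape. Hence
\begin{align}\label{eq:ell}
1\le\ell_\lambda\le\deg\lambda\qquad\text{for nontrivial }\lambda.
\end{align}

\begin{lemma}\label{lem:noise}
Let $S$ be a uniform $m$-subset of $U$, where $m\ge2$.
\begin{enumerate}
\item[(a)] If $m\le n/11$, then $\sum_\lambda\|v_\lambda\|^2/d_\lambda\le\E_S\|P_Sv\|^2+2^{-n}\|v\|^2$.
\item[(b)] If $m\ge pn$ and $n$ is large in terms of $p>0$, then
\[
\E_S\|P_Sv\|^2\le\sum_\lambda\big(e^{-(p/2)\deg\lambda}+e^{-(p/2)\deg\lambda'}\big)\|v_\lambda\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\E_SP_S$ is central. By the branching rule it acts on the $\lambda$-component as $q_\lambda+q_{\lambda'}$, where $q_\lambda$ is the fraction of standard tableaux of shape $\lambda$ that have $1,\dots,m$ in the first row.

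(a) If $\lambda_1\ge m$ or $\lambda'_1\ge m$, this scalar is at least $1/d_\lambda$. Otherwise all hooks are shorter than $2m$, so $d_\lambda\ge n!/(2m)^n\ge(11/(2e))^n\ge2^n$.

(b) We bound $q_\lambda$, and may assume $\lambda_1\ge m$. Let $d=\deg\lambda$, and let $\mu$ be $\lambda$ without its first row. At most $\binom{n-m}{d}d_\mu$ tableaux are counted by $q_\lambda$. The hook length formula gives
\[
d_\lambda=\binom nd d_\mu\prod_{j=1}^{\lambda_1}\Big(1+\frac{\mu'_j}{\lambda_1-j+1}\Big)^{-1}.
\]
The sequences $\mu_j'$ and $1/(\lambda_1-j+1)$ are oppositely ordered. By Chebyshev's sum inequality,
\[
\sum_j\frac{\mu'_j}{\lambda_1-j+1}\le \frac{d(1+\log n)}{\lambda_1}\le \frac{pd}2.
\]
So $q_\lambda\le(1-m/n)^de^{pd/2}\le e^{-pd/2}$.
\end{proof}

Part (b) of the next lemma is a form of the inequality of \citet{Gow08} and \citet{BNP08}.

\begin{lemma}\label{lem:mix}
Take isotypic components with respect to $\Sym(U)$, and let $u,a,b$ be independent and uniform in $\Sym(U)$.
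\begin{enumerate}
\item[(a)] Let $R$ be an orthogonal representation of $\Sym_D$. Let $\varphi\in\Sym_D$ satisfy $\varphi U\cap U=\emptyset$, and put $w(u)=(\varphi u^{-1}\varphi^{-1})u$. Then $|\E\langle v,R_{a^{-1}w(u)a}v\rangle|\le\sum_\lambda\|v_\lambda\|^2/d_\lambda$.
\item[(b)] If $F,\alpha,\beta:\Sym(U)\to[-1,1]$, then $|\E F(ba)\alpha(a)\beta(b)|^2\le\sum_\lambda\|F_\lambda\|^2/d_\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The element $\varphi u^{-1}\varphi^{-1}$ commutes with $\Sym(U)$, so it acts isometrically on each component. The operator $\E_aR_{a^{-1}ua}$ acts on the $\lambda$-component as $\chi_\lambda(u)/d_\lambda$. Finally, $\E_u|\chi_\lambda(u)|\le1$.

(b) The expectation is $\langle F,\beta*\alpha\rangle$, where $\beta*\alpha(z)=\E_b\beta(b)\alpha(b^{-1}z)$. Plancherel's formula gives $\|(\beta*\alpha)_\lambda\|\le\|\beta_\lambda\|\|\alpha_\lambda\|/\sqrt{d_\lambda}$. As $\sum_\lambda\|\beta_\lambda\|\|\alpha_\lambda\|\le1$, the expectation is at most $\max_\lambda\|F_\lambda\|/\sqrt{d_\lambda}$ in absolute value.
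\end{proof}

\subsection{Only Stable Statistics Contribute}

For the induction, we let $\sigma$ move only part of $[D]$. For $X\subseteq[D]$, define $\Lambda_X$ like $\Lambda$, but with $\sigma$ uniform in $\Sym(X)$. The permutation $\pi$ stays uniform in $\Sym_D$, so each $\pi\theta_k\sigma$ is uniform. Let
\[
\cN_{X,m}(f)=\E_S\|P_Sf\|^2,\qquad S\text{ a uniform $m$-subset of }X.
\]
For $A'\in[0,1]$, write $A\preceq A'$ if $|A|\le C(A'+e^{-cD})^c$ with $c\le1$. This relation is transitive. By Jensen's inequality, it is preserved when both sides are averaged.

\begin{proposition}\label{prop:inverse}
For every $K\ge1$ there are $\eta_K,p_K\in(0,1/2]$ such that the following holds for large $D$. If $t\le\eta_KD$ and $|X|\ge(1-\eta_K)D$, then for all statistics $f_1,\dots,f_K$ and every $j$,
\[
\Lambda_X(f_1,\dots,f_K)\preceq\cN_{X,\lfloor p_KD\rfloor}(f_j).
\]
\end{proposition}

\begin{proof}
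For $K=1$, take $\eta_1=p_1=1/2$ and use $|\E f|\le\|P_Sf\|$. Let $K\ge2$ and $\eta=\eta_K=\eta_{K-1}/(2K)$. For disjoint $S,S'$ define
\[
\cB_{S,S'}(f)=\E\, f(x)f(xu)f(xu')f(xuu')=\E_{u'}\|P_S(f\cdot R_{u'}f)\|^2,
\]
where $x\in\Sym_D$, $u\in\Alt(S)$ and $u'\in\Alt(S')$ are uniform. This quantity is nonnegative and symmetric in $S,S'$, and it can only increase when either set shrinks. Let $\cB_{X,m}(f)$ be its average over disjoint $m$-subsets $S,S'$ of $X$.

\vspace{0.1in}
\noindent\textbf{Step 1: removing one function.} We show that for some $m$ with $cD\le m\le\eta D$, and for every $j$,
\begin{align}\label{eq:box}
\Lambda_X(f_1,\dots,f_K)\preceq\cB_{X,m}(f_j).
\end{align}
By symmetry take $j=1$. Put $\varphi_k=\theta_k^{-1}\theta_K$. At least $D/2$ points of $X$ are moved by $\varphi_1$, and the graph joining $i$ to $\varphi_1(i)$ has maximum degree at most two. As $\eta\le1/8$, there is $U\subseteq X$ with $|U|=\lfloor\eta D\rfloor$ and $\varphi_1U\cap U=\emptyset$.

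The group $\Sym(U)$ acts by $(\pi,\sigma)\mapsto(\pi\theta_Ku^{-1}\theta_K^{-1},u\sigma)$. This action preserves the measure and turns $\pi\theta_k\sigma$ into $\pi\theta_kw_k\sigma$, where $w_k=(\varphi_ku^{-1}\varphi_k^{-1})u$. Since $w_K$ is the identity, the $K$-th factor is invariant. Project the product of the other factors onto the invariant functions and apply Cauchy--Schwarz:
\[
\Lambda_X(f_1,\dots,f_K)^2\le\E_{u,\pi,\sigma}\prod_{k<K}f_k(\pi\theta_k\sigma)f_k(\pi\theta_kw_k\sigma).
\]
Let $X'=X\setminus\bigcup_{k\le K}\varphi_kU$. Then $|X'|\ge(1-\eta_{K-1})D$, and $\Sym(X')$ commutes with $\Sym(U)$ and with every $w_k$. Replace $\sigma$ by $\sigma'\sigma$, with $\sigma'$ uniform in $\Sym(X')$. The right side becomes
\[
\E_{u,\sigma}\Lambda_{X'}(g_1,\dots,g_{K-1}),\qquad g_k(y)=f_k(y\sigma)f_k(yw_k\sigma).
\]
By induction, $\Lambda_X(f_1,\dots,f_K)\preceq\E_{u,\sigma}\cN_{X',m'}(g_1)$, where $m'=\lfloor p_{K-1}D\rfloor$.

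Let $S'$ be a uniform $m'$-subset of $X'$, let $u'$ be uniform in $\Alt(S')$, and put $h(y)=f_1(y\sigma)f_1(yu'\sigma)$. Since $u'$ commutes with $w_1$,
\[
\E_{u,\sigma}\cN_{X',m'}(g_1)=\E_{\sigma,S',u'}\E_u\langle h,R_{w_1}h\rangle.
\]
The function $h$ does not depend on $u$. Replacing $\sigma$ by $a\sigma$, with $a$ uniform in $\Sym(U)$, turns $h$ into $R_ah$. So we may replace $w_1$ by $a^{-1}w_1a$. Lemmas~\ref{lem:mix}(a) and~\ref{lem:noise}(a) now bound the last display by
\[
\E\|P_Sh\|^2+2^{-|U|}=\E\,\cB_{\sigma^{-1}S,\sigma^{-1}S'}(f_1)+2^{-|U|},
\]
where $S$ is a uniform $\lfloor|U|/11\rfloor$-subset of $U$. The sets $\sigma^{-1}S$ and $\sigma^{-1}S'$ are uniform disjoint subsets of $X$ of their respective sizes. This proves (\ref{eq:box}) with $m=\min\{m',\lfloor|U|/11\rfloor\}$.

\vspace{0.1in}
\noindent\textbf{Step 2: making the other functions split.} It is enough to prove the proposition for $j=1$. Say that a statistic $\psi$ \emph{splits} over $(S,S')$ if for every $x$ there are $[-1,1]$-valued $\alpha,\beta$ with
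\[
\psi(xuu')=\alpha(u)\beta(u')\qquad\text{for all }u\in\Alt(S),\ u'\in\Alt(S').
\]
For every statistic $\Phi$ there is a split statistic $\psi_{S,S'}$ with $\langle\Phi,\psi_{S,S'}\rangle\ge\cB_{S,S'}(\Phi)$. To see this, use coordinates $(u,u')$ on each left coset of $\Alt(S)\times\Alt(S')$. The contribution of the coset to $\cB_{S,S'}(\Phi)$ is the average, over $(u_0,u_0')$, of the correlation of $\Phi(u,u')$ with $\Phi(u,u_0')\Phi(u_0,u')\Phi(u_0,u_0')$. Choose the best $(u_0,u_0')$ on each coset.

Now take $\Phi(y)=\E\big[\prod_{k\ne2}f_k(\pi\theta_k\sigma)\,\big|\,\pi\theta_2\sigma=y\big]$. Then $\Lambda_X(f_1,f,f_3,\dots)=\langle f,\Phi\rangle$ for every $f$. By (\ref{eq:box}),
\[
\Lambda_X(f_1,f_2,f_3,\dots)^2\le\|\Phi\|^2=\Lambda_X(f_1,\Phi,f_3,\dots)\preceq\cB_{X,m}(\Phi)\le\Lambda_X(f_1,\E_{S,S'}\psi_{S,S'},f_3,\dots).
\]
Keep this new second function, and repeat the argument in positions $3,\dots,K$. By multilinearity,
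\begin{align}\label{eq:split}
\Lambda_X(f_1,\dots,f_K)\preceq\E\,\Lambda_X(f_1,\psi_2,\dots,\psi_K).
\end{align}
Here the pairs $(S_k,S_k')$, $2\le k\le K$, are independent uniform pairs of disjoint $m$-subsets of $X$. The statistic $\psi_k$ depends only on $(S_k,S_k')$ and splits over it.

\vspace{0.1in}
\noindent\textbf{Step 3: aligning the blocks.} Now put $\gamma_k=\theta_k^{-1}\theta_1$. At least $(1-2K\eta)D\ge D/2$ points $i\in X$ have $\gamma_k(i)\in X\setminus\{i\}$ for all $k\ge2$. The graph joining $i$ to each $\gamma_k(i)$ has maximum degree at most $2K-2$, so these points contain an independent set of size at least $D/(4K)$. We can therefore fix $Q\subseteq X$ with $|Q|=\lfloor m/4\rfloor$ and $\gamma_kQ\subseteq X\setminus Q$ for all $k\ge2$. Define
\[
T=\{i\in Q:\ \sigma^{-1}(i)\in S_k\text{ and }\sigma^{-1}(\gamma_k(i))\in S_k'\text{ for all }k\ge2\}.
\]
This set has three properties.
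\begin{enumerate}
\item[(i)] $|T|\ge cD$, except with probability $e^{-cD}$. Fix $\sigma$ and expose the memberships one at a time. For each $k$ they concern $2|Q|\le m/2$ distinct points of $X$, so each holds with conditional probability at least $m/(2D)$. Thus $|T|$ dominates a binomial variable with $|Q|$ trials and success probability $(m/(2D))^{2K-2}$.
\item[(ii)] Given its size, $\sigma^{-1}T$ is a uniform subset of $X$. For $z\in\Sym(X)$, the substitution $(\sigma,S_k,S_k')\mapsto(\sigma z^{-1},zS_k,zS_k')$ preserves the measure and $T$, and it sends $\sigma^{-1}T$ to $z\sigma^{-1}T$.
\item[(iii)] $T$ is unchanged when $\sigma$ is replaced by $a\sigma$ with $a\in\Alt(T)$. Such an $a$ fixes $Q\setminus T$ and every $\gamma_kQ$ pointwise, and $\sigma^{-1}T\subseteq\bigcap_kS_k$.
\end{enumerate}
By (iii), we may replace $(\pi,\sigma)$ by $(\pi\theta_1b\theta_1^{-1},a\sigma)$, with $a,b$ independent and uniform in $\Alt(T)$, without changing its law given the blocks. The first factor in (\ref{eq:split}) becomes $F(ba)$, where $F(z)=f_1(\pi\theta_1z\sigma)$ for $z\in\Sym(T)$. For $k\ge2$, the argument of $\psi_k$ becomes
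\[
(\pi\theta_k\sigma)\,(\sigma^{-1}\gamma_kb\gamma_k^{-1}\sigma)\,(\sigma^{-1}a\sigma).
\]
The second bracket lies in $\Alt(S_k')$ and the third lies in $\Alt(S_k)$. So, given $\pi$, $\sigma$ and the blocks, the product of all the $\psi_k$ has the form $\alpha(a)\beta(b)$.

Extend $\alpha,\beta$ by zero to $\Sym(T)$. When $|T|\ge cD$, Lemmas~\ref{lem:mix}(b) and~\ref{lem:noise}(a) give
\[
\big|\E_{a,b\in\Alt(T)}F(ba)\alpha(a)\beta(b)\big|\le4\big(\E_S\|P_SF\|^2+2^{-|T|}\big)^{1/2},
\]
where $S$ is a uniform $\lfloor|T|/11\rfloor$-subset of $T$. Averaging over $\pi$ gives $\E_\pi\|P_SF\|^2=\|P_{\sigma^{-1}S}f_1\|^2$. By (i) and (ii), the right side of (\ref{eq:split}) is therefore $\preceq\cN_{X,\lfloor p_KD\rfloor}(f_1)$ for a small enough $p_K$.
\end{proof}

\subsection{Two Permutations with Marked Points}

The next lemma will show that two statistics are rarely sensitive at prescribed, separated places at the same time. Let $M\subset[D]$ have two elements. Call a function $A(\pi,\sigma)$ \emph{$(k,M)$-symmetric} if
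\begin{align}\label{eq:sym}
A(\pi,a\sigma)=A(\pi\theta_ka\theta_k^{-1},\sigma)\qquad\text{for all }a\in\Sym([D]\setminus M).
\end{align}

\begin{lemma}\label{lem:two}
Let $k\ne l$, and let $M,M'$ be two-element sets with
\begin{align}\label{eq:sep}
M\cap M'=\theta_kM\cap\theta_lM'=\theta_kM\cap\theta_lM=\theta_kM'\cap\theta_lM'=\emptyset.
\end{align}
If $A\ge0$ is $(k,M)$-symmetric and $B\ge0$ is $(l,M')$-symmetric, then
\[
\langle A,B\rangle\le4\,\E A\,\E B+C\kappa\|A\|\|B\|.
\]
\end{lemma}

\begin{proof}
The operators $L_aA(\pi,\sigma)=A(\pi,a^{-1}\sigma)$ and $R_aA(\pi,\sigma)=A(\pi a,\sigma)$ are commuting representations of $\Sym_D$. Decompose $A$ and $B$ into isotypic components $(\lambda,\mu)$, with $\lambda$ for $L$ and $\mu$ for $R$. The projections commute with $L$ and $R$, so they preserve (\ref{eq:sym}).

There are four components in which both $\lambda$ and $\mu$ are trivial or sign. Each is spanned by a $\pm1$-valued function, so it contributes at most $\E A\,\E B$. By Cauchy--Schwarz, it remains to show that $|\langle A,B\rangle|\le C\kappa$ for unit vectors $A,B$ that have the stated symmetries and lie in any one other component. We may assume that $\lambda$ is neither trivial nor sign. Otherwise substitute $(\pi,\sigma)\mapsto(\sigma^{-1},\pi^{-1})$. This exchanges $\lambda$ and $\mu$, replaces $\theta_k,\theta_l,M,M'$ by $\theta_k^{-1},\theta_l^{-1},\theta_kM,\theta_lM'$, and preserves (\ref{eq:sep}) and the overlap.

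By (\ref{eq:sym}), $L_aR_{\theta_ka\theta_k^{-1}}$ fixes $A$ when $a\in\Sym([D]\setminus M)$. Hence
\begin{align}\label{eq:conj}
\langle A,L_gA\rangle=\langle A,L_{a^{-1}ga}A\rangle\qquad\text{for all }g\in\Sym_D,\ a\in\Sym([D]\setminus M).
\end{align}
Put $d=\min\{\deg\lambda,\deg\lambda'\}$. We prove two bounds.

\vspace{0.1in}
\noindent\textbf{1) A bound for small $d$.} Let $\ell=\ell_\lambda$. For a transposition $\tau$, which we identify with its support, define the projections $Z_\tau=(I-L_\tau)/2$ and $Z'_\tau=(I-R_\tau)/2$. Write $\tau_k=\theta_k\tau\theta_k^{-1}$ and $\tau_l=\theta_l\tau\theta_l^{-1}$. By (\ref{eq:sym}), $Z_\tau A=Z'_{\tau_k}A$ if $\tau$ avoids $M$, and $Z_\tau B=Z'_{\tau_l}B$ if $\tau$ avoids $M'$.

On our component, $\E_\tau Z_\tau$ is the scalar $\ell/(D-1)$. For independent uniform $\tau,\tau'$, this gives $\E\|Z_\tau A\|^2=\ell/(D-1)$ and $\E\|Z_\tau Z_{\tau'}A\|^2=\ell^2/(D-1)^2$. With probability at least $1/2$, the transpositions are disjoint and avoid $M$. By (\ref{eq:conj}), the norms are the same for all such choices. So, for every such choice,
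\begin{align}\label{eq:Z}
\|Z_\tau A\|^2=O(\ell/D),\qquad\|Z_\tau Z_{\tau'}A\|^2=O(\ell^2/D^2).
\end{align}
The same bounds follow for $Z'$, with disjoint transpositions that avoid $\theta_kM$. They also hold for $B$, with $M'$ and $\theta_lM'$ in place of $M$ and $\theta_kM$.

We use the identity $\ell\langle A,B\rangle=\frac2D\sum_\tau\langle A,Z_\tau B\rangle$. Put
\[
E_1=M'\cup\theta_l^{-1}\theta_kM,\qquad E_2=M\cup\theta_k^{-1}\theta_lM',\qquad E_3=M\cup M'.
\]
Suppose that $\tau$ avoids $E_1\cup E_2$ and that $\tau_k,\tau_l$ are disjoint. Then $Z_\tau,Z'_{\tau_k},Z'_{\tau_l}$ commute, and
\[
\langle A,Z_\tau B\rangle=\langle Z_\tau Z'_{\tau_k}A,Z_\tau Z'_{\tau_l}B\rangle=\langle Z_\tau Z'_{\tau_k}Z'_{\tau_l}A,\ Z'_{\tau_k}Z'_{\tau_l}B\rangle=O(\ell^2/D^2).
\]
Only $O((t+1)D)$ transpositions remain. If $\tau$ avoids $E_1$, $E_2$ or $E_3$, then $\langle A,Z_\tau B\rangle$ equals
\[
\langle Z'_{\tau_l}A,Z'_{\tau_l}B\rangle,\qquad\langle Z'_{\tau_k}A,Z'_{\tau_k}B\rangle\qquad\text{or}\qquad\langle Z_\tau A,Z_\tau B\rangle,
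\]
respectively, and this is $O(\ell/D)$ by (\ref{eq:Z}). By (\ref{eq:sep}), $E_1\cap E_2\cap E_3=\emptyset$. So a transposition that meets all three sets has both its points in their union. There are $O(1)$ of these, and each term is at most $1$.

In total, $\ell|\langle A,B\rangle|=O\big((\ell^2+(t+1)\ell+1)/D\big)$. By (\ref{eq:ell}), $|\langle A,B\rangle|=O((\deg\lambda+t+1)/D)$. Multiplying $A$ and $B$ by $\sgn(\pi\sigma)$ preserves their symmetries and their inner product, and replaces $\lambda$ by $\lambda'$. Therefore
\begin{align}\label{eq:smalld}
|\langle A,B\rangle|=O\big((d+t+1)/D\big).
\end{align}

\noindent\textbf{2) A bound for large $d$.} Let $\varphi=\theta_k^{-1}\theta_l$. As in Step 1 above, choose $U$ of size $\lfloor D/8\rfloor$ such that $U$ avoids $M\cup M'$ and $\varphi U$ avoids $U\cup M$. The representation $V_u=L_uR_{\theta_lu\theta_l^{-1}}$ of $\Sym(U)$ fixes $B$. By (\ref{eq:sym}), $V_uA=L_{w(u)}A$, with $w(u)$ as in Lemma~\ref{lem:mix}(a). Apply (\ref{eq:conj}), and then Lemmas~\ref{lem:mix}(a) and~\ref{lem:noise}(a) for the representation $L$:
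\[
\langle A,B\rangle^2\le\E_u\langle A,L_{w(u)}A\rangle\le\E_S\|P_SA\|^2+2^{-|U|}.
\]
Here $S$ is a uniform $\lfloor|U|/11\rfloor$-subset of $U$. By (\ref{eq:conj}), $\|P_SA\|$ is the same for all subsets of $[D]$ of this size that avoid $M$, and at least half of the subsets of this size do. Lemma~\ref{lem:noise}(b) for $\Sym_D$ gives $|\langle A,B\rangle|=O(e^{-cd})$.

Use this bound when $d\ge c^{-1}\log(1/\eps)$, and (\ref{eq:smalld}) otherwise. In both cases the result is $O(\kappa)$.
\end{proof}

\subsection{The Sharp Bound for Smooth Statistics}

\begin{proposition}\label{prop:smooth}
If $\|g_k\|_\infty\le1$ and $\|\Lap g_k\|\le1$ for all $k$, then $|\Lambda(\Lap g_1,g_2,\dots,g_K)|\le C\kappa$.
\end{proposition}

\begin{proof}
Form the bipartite multigraph on two copies of $[D]$ in which the left vertex $i$ is joined to the right vertex $\theta_k(i)$ by an edge of color $k$. A \emph{node} is a pair of vertices on the same side, identified with their transposition. A \emph{link} is a pair of edges of the same color. It joins a left node to a right node, and each node has exactly one link of each color. Two links of the same color that are disjoint on one side are also disjoint on the other.

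Let $\cE$ be a set of $O(1)$ links in which links of equal color are vertex-disjoint. Let $\cE_k$ consist of those of color $k$. Define
\[
G_k^{\cE}(\pi,\sigma)=\sum_{\mathcal A\subseteq\cE_k}(-1)^{|\mathcal A|}g_k(\pi\theta_k\tau_{\mathcal A}\sigma),\qquad W(\cE)=\E\prod_{k=1}^KG_k^{\cE},
\]
where $\tau_{\mathcal A}$ is the product of the left nodes of the links in $\mathcal A$. Conjugation by $\sigma$ permutes the transpositions, so
\begin{align}\label{eq:sumW}
\Lambda(\Lap g_1,g_2,\dots,g_K)=\frac1D\sum_{e_1\text{ a link of color }1}W(\{e_1\}).
\end{align}

\noindent\textbf{Sizes of the factors.} For independent uniform transpositions $\tau,\tau'$, the centrality of $\Lap$ gives
\[
\E\|(I-R_\tau)g\|^2=\frac{4\langle g,\Lap g\rangle}{D-1},\qquad\E\|(I-R_\tau)(I-R_{\tau'})g\|^2=\frac{16\|\Lap g\|^2}{(D-1)^2}.
\]
Conditioning $\tau,\tau'$ to be disjoint costs at most a factor of two. Also, $\pi\theta_k\tau_{\mathcal A}\sigma=x\,\sigma^{-1}\tau_{\mathcal A}\sigma$, where $x=\pi\theta_k\sigma$ is uniform and independent of $\sigma$. Each further difference at most doubles the norm. Hence $\|G_k^\cE\|_\infty=O(1)$, and
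\begin{align}\label{eq:G}
\|G_k^\cE\|^2=O(D^{-1})\ \text{ if }|\cE_k|\ge1,\qquad\|G_k^\cE\|^2=O(D^{-2})\ \text{ if }|\cE_k|\ge2.
\end{align}

\noindent\textbf{Growing at a node.} Suppose that $v$ is a node of a link $e\in\cE$ of color $k$, and that no other link of $\cE$ meets $v$. For $l\ne k$, let $e(v,l)$ be the link of color $l$ at $v$. It is vertex-disjoint from the links in $\cE_l$. Substitute $\sigma\mapsto v\sigma$ if $v$ is a left node, and $\pi\mapsto\pi v$ if it is a right node. This preserves the measure. It turns $G_k^\cE$ into $-G_k^\cE$, and it turns $G_l^\cE$ into $G_l^\cE-G_l^{\cE\cup\{e(v,l)\}}$ for $l\neq k$. Expanding the product gives
\begin{align}\label{eq:grow}
2|W(\cE)|\le\sum_{\emptyset\ne \mathcal J\subseteq[K]\setminus\{k\}}\big|W\big(\cE\cup\{e(v,l):l\in \mathcal J\}\big)\big|.
\end{align}
So, at a constant cost, we may assume that a nonempty set of new links has been added at $v$.

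\vspace{0.1in}
\noindent\textbf{Bad links.} Let $e_1$ have color $1$, left node $v_0$ and right node $v_1$. Call $e_1$ \emph{good} if the following holds at every node that can be reached from $v_0$ along at most two links:
\begin{align}\label{eq:good}
\text{the $K$ links at this node end in pairwise disjoint nodes.}
\end{align}
If $e_1$ is not good, then either the two vertices of $v_0$ are within distance six of each other, or one of them is within distance two of an endpoint of a multiple edge. There are $O((t+1)D)$ such links. For each of them, growing once and using (\ref{eq:G}) for two colors gives $W(\{e_1\})=O(1/D)$. Together they contribute $O(\eps)$ to (\ref{eq:sumW}).

\vspace{0.1in}
\noindent\textbf{Good links.} It remains to show that $W(\{e_1\})=O(\kappa/D)$ when $e_1$ is good. We claim that after at most four growth steps, each resulting set $\cE$ contains two pairs of links, such that the links within each pair are vertex-disjoint and no color occurs in both pairs.

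Grow at $v_0$, and select a new link $e_0$, with color $k\ne1$ and right node $v_{-1}$. Next grow at $v_1$, and select a new link $e_2$, with color $l\ne1$ and left node $v_2$. Then grow at $v_2$. Each step is allowed by (\ref{eq:good}). There are two cases.

\textbf{Case 1.} Some new link $e_3$ at $v_2$ has a color $j\ne k$. Also $j\neq l$. Take the pairs $\{e_0,e_2\}$ and $\{e_1,e_3\}$. Their color sets $\{k,l\}$ and $\{1,j\}$ are disjoint. The links within each pair are vertex-disjoint by (\ref{eq:good}) at $v_0$, $v_1$ and $v_2$.

\textbf{Case 2.} The only new link $e_3$ at $v_2$ has color $k$. The links $e_0$ and $e_3$ have the same color and disjoint left nodes, so they are vertex-disjoint. By this and (\ref{eq:good}) at $v_0$, no link other than $e_0$ meets $v_{-1}$. Grow at $v_{-1}$, and select a new link $e_{-1}$, with color $j\ne k$. Take the pairs $\{e_0,e_3\}$ and $\{e_{-1},e_1\}$, with color sets $\{k\}$ and $\{j,1\}$. The links $e_{-1}$ and $e_1$ are vertex-disjoint by (\ref{eq:good}) at $v_0$ and $v_{-1}$. This proves the claim.

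For either pair, let $\Pi$ be the product of the factors $G^\cE_i$ over the one or two colors $i$ of the pair. We show that $\|\Pi\|^2=O(\kappa/D)$. If one of these colors has at least two links in $\cE$, this follows from (\ref{eq:G}), because $\kappa\ge1/D$. Otherwise the pair has two colors $i\ne i'$, each with a single link in $\cE$. Let $M,M'$ be the left nodes of these links. Then $A=(G_i^\cE)^2$ is $(i,M)$-symmetric and $B=(G_{i'}^\cE)^2$ is $(i',M')$-symmetric. Vertex-disjointness gives the first two conditions in (\ref{eq:sep}), and (\ref{eq:good}) at $M$ and $M'$ gives the other two. By (\ref{eq:G}), all of $\E A$, $\E B$, $\|A\|^2$ and $\|B\|^2$ are $O(1/D)$. Lemma~\ref{lem:two} yields $\|\Pi\|^2=\langle A,B\rangle=O(\kappa/D)$.

The two pairs involve different factors, and the remaining factors are $O(1)$. By Cauchy--Schwarz, $W(\cE)=O(\kappa/D)$. By (\ref{eq:grow}), the same bound holds for $W(\{e_1\})$. Summing in (\ref{eq:sumW}) finishes the proof.
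\end{proof}

\subsection{Completing the Proof}

\noindent\textbf{Upper bound.} Replace $F_k$ by $\bar F_k$, one index at a time. Each $(F_k-\bar F_k)/2$ is a statistic orthogonal to $1$ and to $\sgn$. By symmetry, it suffices to bound $\Lambda(f_1,\dots,f_K)$ for statistics with $f_1$ orthogonal to $1$ and to $\sgn$.

Let $s=\log(1/\eps)$, $r=\lceil\sqrt s\rceil$ and $\delta=e^{-qr}$, where the constant $q\ge1$ is chosen below. Define $H=e^{-\delta\Lap}$ and $H'f=\sgn\cdot H(\sgn\cdot f)$. As $H$ is an average of translations, neither operator increases the sup norm. On the $\lambda$-component they act as $e^{-\delta\ell_\lambda}$ and $e^{-\delta\ell_{\lambda'}}$. For $k\ge2$, put $\xi_k=(I-H)^r(I-H')^rf_k$. Expanding the powers gives
\begin{align}\label{eq:decomp}
f_k=\xi_k+H\phi_k+\sgn\cdot H\phi_k',\qquad\|\xi_k\|_\infty,\ \|\phi_k\|_\infty,\ \|\phi_k'\|_\infty\le4^r.
\end{align}
By (\ref{eq:ell}), the multiplier that defines $\xi_k$ lies between $0$ and $(\delta\min\{\deg\lambda,\deg\lambda'\})^r$. Lemma~\ref{lem:noise}(b) then gives, for large $r$,
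\[
\cN_{[D],\lfloor p_KD\rfloor}(\xi_k)\le2\max_{d\ge0}e^{-cd}(\delta d)^{2r}\le(Cr\delta)^{2r}\le\delta^r\le\eps^q.
\]
Replace $f_k$ by $f_k-\xi_k$, for $k=2,\dots,K$ in turn. By Proposition~\ref{prop:inverse}, applied after rescaling, each replacement changes $\Lambda$ by at most $e^{O(r)}(\eps^q+e^{-cD})^c$. The constants here do not depend on $q$. Take $q=1/c$. Since $D\ge1/\eps$, the change is at most $e^{O(r)}\eps$.

Now expand by (\ref{eq:decomp}). Because $\sgn(\pi\theta_k\sigma)$ equals $\sgn(\pi\theta_1\sigma)$ up to a fixed sign, all sign factors can be moved to the first function. This leaves $2^{K-1}$ terms $\pm\Lambda(f,g_2,\dots,g_K)$. In each of them, $f\in\{f_1,\sgn\cdot f_1\}$ has mean zero, and $g_k\in\{H\phi_k,H\phi'_k\}$ satisfies $\|g_k\|_\infty\le4^r$ and $\|\Lap g_k\|\le4^r/\delta$. Put
\[
g_1=\int_0^se^{-z\Lap}f\,dz,\qquad\text{so that}\qquad f=\Lap g_1+e^{-s\Lap}f.
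\]
Then $\|g_1\|_\infty\le s$ and $\|\Lap g_1\|\le1$. By (\ref{eq:ell}), $\|e^{-s\Lap}f\|\le\eps$. Proposition~\ref{prop:smooth}, applied after rescaling, gives
\[
|\Lambda(f,g_2,\dots,g_K)|\le C\kappa s\,(4^r/\delta)^{K-1}+4^{r(K-1)}\eps\le\eps\,e^{O(\sqrt s)}.
\]
This proves (\ref{eq:main}).

\vspace{0.1in}
\noindent\textbf{Lower bound.} Let $\omega:[D]\to\{-1,0,1\}$ have sum zero and vanish at no more than one point. Then $\E\omega^2\ge(D-1)/D$. The statistic $F(x)=\omega(x(1))$ has mean zero, and it is parity-neutral because $D\ge3$. Choose $k\ne l$ such that $\theta_k$ and $\theta_l$ agree at exactly $t$ points. Take $F_k=F_l=F$, and let the other statistics equal $1$. The points $\theta_k\sigma(1)$ and $\theta_l\sigma(1)$ coincide with probability $t/D$, so
\begin{align}\label{eq:lower}
\E\,F(\pi\theta_k\sigma)F(\pi\theta_l\sigma)=\Big(\frac tD-\frac{1-t/D}{D-1}\Big)\E\omega^2=\frac{t-1}{D-1}\,\E\omega^2.
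\end{align}
For $t\ne1$, the absolute value is at least $|t-1|/D\ge\eps/3$. \qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

For this dataset, the hash column determines the permutation up to exchanging the ranks $D-1$ and $D$. So there are $D!/2$ possible columns, all equally likely under a uniform permutation. Let $Y_1(\pi),Y_2(\pi)$ be the columns of $\rho_1,\rho_2$, and let $n_y=|\{\pi:Y_2(\pi)=y\}|$. The set $\mathcal H=\{y:n_y>16\}$ has fewer than $D!/16$ elements, so its uniform measure is at most $1/8$. If $P[Y_2\in\mathcal H]\ge1/4$, take $F_1=1$ and $F_2=\mathbbm 1_{\mathcal H}$.

Otherwise, let $F_1$ assign independent random signs to the columns. Let $F_2(y)$ be the sign of
\[
\Sigma_y=\sum_{\pi:\,Y_2(\pi)=y}F_1(Y_1(\pi)).
\]
This is a sum of independent signs with positive integer coefficients that add up to $n_y$, so its variance is at least $n_y$. The sharp Khintchine inequality \citep{Sza76} states that $\E|\Sigma|\ge\sqrt{\E\Sigma^2/2}$ for any linear combination $\Sigma$ of independent signs. For $y\notin\mathcal H$ it gives $\E_{F_1}|\Sigma_y|\ge\sqrt{n_y/2}\ge n_y/\sqrt{32}$. Therefore
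\[
\E_{F_1}\E_\pi[F_1(Y_1)F_2(Y_2)]=\frac1{D!}\sum_y\E_{F_1}|\Sigma_y|\ge\frac{3}{4\sqrt{32}}>0.1325.
\]
On the other hand, $|\E F_1\,\E F_2|\le|\E F_1|$, whose average over the signs is at most $\sqrt{2/D!}<0.0071$. Some choice of signs thus makes the difference exceed $1/8$. \qed

\section{Proof of Corollary~\ref{cor:ap}}\label{app:ap}

Let $(\theta_1,\dots,\theta_K)$ be any random tuple in $\Alt_D$ whose law is invariant under simultaneous conjugation by $\Sym_D$. Extend each $f_k$ by zero to $\Sym_D$. We have $\pi\theta_k\sigma=x\,\sigma^{-1}\theta_k\sigma$, where $x=\pi\sigma$ is uniform and independent of $\sigma$. Both products in (\ref{eq:main}) vanish when $x$ is odd. Apply Theorem~\ref{thm:main} for each value of $\theta$, and average. With $x$ uniform in $\Alt_D$, we get
\begin{align}\label{eq:inv}
\Big|\E_{x,\theta}\prod_kf_k(x\theta_k)-\prod_k\E_xf_k(x)\Big|\le2C_K\,\frac{1+\E t}{D}\,e^{C_K\sqrt{\log D}}.
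\end{align}
Take $\theta_k=g^{k-1}$. The expected number of fixed points of $g^j$ is at most $j$ in $\Sym_D$, and hence at most $2j$ in $\Alt_D$. So $\E t=O(1)$, which proves the first bound.

For the second, let $z$ be uniform in $\Alt_D$ and independent of $x,g$. Then
\[
\E_g\Big(\E_x\prod_kf_k(xg^{k-1})\Big)^2=\E_{x,g,z}\prod_kf_k(xg^{k-1})f_k(xzg^{k-1}).
\]
The $2K$ permutations $g^{k-1},zg^{k-1}$ have a conjugation-invariant law. They also have $\E t=O(1)$, since $g^{k-1}$ and $zg^{l-1}$ agree at one point on average. By (\ref{eq:inv}), the last display is within $D^{-1+o(1)}$ of $(\prod_k\E_xf_k(x))^2$. Expanding $\Delta(g)^2$ and using the first bound gives the second.

For optimality, let $F(x)=\omega(x(1))$ as above, and let $D\ge4$, so that $\Alt_D$ is doubly transitive. Take $f_1=f_3=F$, and let the other functions equal $1$. Then $\Delta(g)=\E\omega^2$ if $g^2(1)=1$, which has probability $2/D$, and $\Delta(g)=-\E\omega^2/(D-1)$ otherwise. As in (\ref{eq:lower}), $\E_g\Delta(g)\ge1/D$. Also $\E_g\Delta(g)^2\ge(2/D)(3/4)^2\ge1/D$. \qed

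\end{document}
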